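\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\teta}{\hat{\eta}}
\newcommand{\prox}{\mathrm{prox}_{\gamma\varphi}}
\newcommand{\dom}{\mathrm{dom}(\varphi)}
\newcommand{\Fnor}{\mathrm{F}^{\gamma}_{\mathrm{nor}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\newcommand{\inpro}[1]{\langle #1\rangle}
\newcommand{\sumn}{\sum_{i=1}^n}

\title{A One-Round Proof of Linear Speedup\\ for Composite Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

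\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang, Pu, and Johansson that FedNMap achieves linear speedup for nonconvex composite federated learning. The original proof follows the method over windows of many communication rounds. We evaluate the Lyapunov function at a moving average of the server models. This removes the proximal operator from the error recursion, and descent over a single round then follows from two convexity inequalities. The argument is self-contained and uses the same assumptions. It yields the original bound with smaller constants and for a wider range of stepsizes. The same one-round inequality also gives linear speedup under the Polyak--{\L}ojasiewicz condition.
\end{abstract}

\section{Introduction}

In composite federated learning (FL), $n$ clients and a server cooperate to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^p}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\frac1n\sumn f_i(x).
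\end{equation}
The smooth loss $f_i$ is known only to client $i$, through stochastic gradients. The regularizer $\varphi$ is shared and may be nonsmooth or encode constraints. Clients take $Q$ local steps between communications. A method has \textit{linear speedup} if the number of rounds it needs for high accuracy scales as $1/(nQ)$.

\citet{huang2026} introduced FedNMap and proved that it has this property for nonconvex $f_i$ and weakly convex $\varphi$, with no bound on data heterogeneity. Their proof is built on the merit function
\begin{equation}\label{eq:oldH}
\psi(x)+c\gamma\,\norm{\nabla f(x)+\gamma^{-1}(z-x)}^2,\qquad x=\prox(z),
\end{equation}
where $c>0$ is a constant. This function is nonsmooth in $z$, and its one-round estimate has a noise term of the same order in the stepsize as the descent term. They therefore group the rounds into windows of length $m$, over which the noise averages out. Most of their proof goes to controlling the server iterates, local iterates, and corrections inside a window. This raises the following question:
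\begin{center}
\textit{Does the linear speedup of FedNMap follow from an inequality for a single round?}
\end{center}

We show that it does. It suffices to replace $x$ in \eqref{eq:oldH} by a moving average $u$ of the past models. The next value of $u$ is known before the current round is sampled, and for fixed $u$ the function is quadratic in $z$. The noise thus enters at second order, as it does for smooth stochastic gradient descent. The average appears only in the analysis: the algorithm and the stationarity measure are unchanged.

\subsection{Related Works}

FedNMap combines the normal map of \citet{robinson1992} with the control variates of SCAFFOLD \citep{karimireddy2020}. Earlier methods for composite FL include those of \citet{yuan2021} and \citet{zhang2024}. The merit function \eqref{eq:oldH} is due to \citet{ouyang2021}. It is used with time windows by \citet{qiu2023} on one machine, by \citet{huang2024} over networks, and by \citet{huang2026} for FedNMap. The last of these is the only earlier proof of the theorem known to us. Table~\ref{tab:comp} compares it with ours.

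Our tools come from the analysis of methods that average explicitly. Averaging both iterates and gradients goes back to \citet{ruszczynski1987}. Complexity bounds were given by \citet{ghadimi2020} and, for decentralized composite problems, by \citet{xiao2023}. Lyapunov functions that add a squared gradient estimation error to the objective are standard for momentum methods. The closest instance is that of \citet{gao2024}, and our error recursion is a variant of their Lemma~1. Bounding client drift through the error of the control variates follows \citet{karimireddy2020}. What we add is the observation that the normal map iteration is already an averaging method in other variables, together with the resulting proof.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lcc@{}}
\toprule
 & \citet{huang2026} & This work\\ \midrule
Rounds per descent inequality & $m$, of order $\sqrt T$ after tuning & $1$\\
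Upper bound on $\teta$ & $\frac{1-\gamma\rho}{100m\sqrt{L^2+1/\gamma^2}}$ & $\gamma$\\
Upper bound on $\eta_a$ & $\frac{1-\gamma\rho}{100Q\sqrt{m(L^2+1/\gamma^2)}}$ & $\frac{1-\gamma\rho}{25QL}$\\
Coefficient of $\Delta_\psi/(\teta T)$ & $27$ & $6$\\
Coefficient of $\eta_a^2QL^2\sigma^2/(1-\gamma\rho)^2$ & $110000$ & $312$\\ \bottomrule
\end{tabular}
\caption{Two analyses of FedNMap for nonconvex losses. Both take $\gamma\le 1/[5(L+\rho)]$.}
\label{tab:comp}
\end{table}

\subsection{Main Contribution}

\begin{itemize}
\item \textit{A short proof of linear speedup.} Theorem~\ref{thm:ncvx} follows by summing one inequality, which combines three elementary estimates. It implies the main theorem of \citet{huang2026} for every window length $m$ (Corollary~\ref{cor:source}). No lemma from earlier analyses is used.
\item \textit{Larger stepsizes.} The effective server stepsize may be as large as the proximal parameter $\gamma$, and the local stepsize need not shrink with $\gamma$.
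\item \textit{The PL case from the same inequality.} A few more lines give a last-iterate bound under the Polyak--{\L}ojasiewicz (PL) condition (Theorem~\ref{thm:PL}).
\end{itemize}

\subsection{Notation and Assumptions}

The norm $\norm{\cdot}$ is Euclidean, and $\prox(z):=\arg\min_y\{\varphi(y)+\norm{y-z}^2/(2\gamma)\}$. For random vectors $a_1,\dots,a_n$ indexed by the clients, we write
\[
\rms{a_i}:=\Big(\frac1n\sumn\E\norm{a_i}^2\Big)^{1/2}.
\]
This is a norm, and it equals $(\E\norm{a}^2)^{1/2}$ when $a_i=a$ for all $i$. With $\bar a=\frac1n\sum_i a_i$, we have $\rms{a_i}^2=\rms{\bar a}^2+\rms{a_i-\bar a}^2$. Hence neither averaging nor centering over the clients increases it.

The assumptions are those of \citet{huang2026}, except that $\varphi$ itself need not be bounded below.

\begin{assumption}\label{as:noise}
Conditionally on all samples from earlier rounds and earlier local steps, the stochastic gradients drawn by the $n$ clients in a local step are independent. The gradient $g_i(x;\xi_i)$ drawn at $x$ has conditional mean $\nabla f_i(x)$, and $\norm{g_i(x;\xi_i)-\nabla f_i(x)}^2$ has conditional mean at most $\sigma^2$.
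\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ exists and is $L$-Lipschitz on $\dom:=\{x:\varphi(x)<\infty\}$, and $\psi^*:=\inf\psi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:phi}
The function $\varphi+\frac\rho2\norm{\cdot}^2$ is proper, lower semicontinuous, and convex, where $\rho\ge0$.
\end{assumption}

The next assumption is needed only for Theorem~\ref{thm:PL}.

\begin{assumption}\label{as:PL}
For some $\mu>0$, we have $2\mu(\psi(x)-\psi^*)\le\norm{w}^2$ whenever $w\in\partial\psi(x)$.
\end{assumption}

\section{FedNMap: Normal Map Updates as Moving Averages}

We first recall the method. It has a proximal parameter $\gamma>0$, stepsizes $\eta_a,\eta_s>0$, and effective stepsize $\teta:=\eta_a\eta_sQ$. It starts from a given $z_0\in\R^p$ with corrections $c_{i,0}=0$. For the server state $z_t$, put
\[
x_t:=\prox(z_t),\qquad v_t:=\gamma^{-1}(z_t-x_t),\qquad F_t:=\Fnor(z_t)=\nabla f(x_t)+v_t.
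\]
The normal map $F_t$ belongs to $\partial\psi(x_t)$ and is the stationarity measure.

\textit{Client update.} Client $i$ sets $z_{i,t}^0=z_t$ and computes, for $\ell=0,\dots,Q-1$,
\begin{equation}\label{eq:local}
x_{i,t}^\ell=\prox(z_{i,t}^\ell),\qquad g_{i,t}^\ell=g_i(x_{i,t}^\ell;\xi_{i,t}^\ell),\qquad
z_{i,t}^{\ell+1}=z_{i,t}^\ell-\eta_a(g_{i,t}^\ell+v_t+c_{i,t}).
\end{equation}
It uploads $y_{i,t}=(z_t-z_{i,t}^Q)/(\eta_aQ)$.

\textit{Server update.} With $\bar y_t=\frac1n\sum_iy_{i,t}$, the new state is $z_{t+1}=z_t-\teta\bar y_t$, and the new corrections are $c_{i,t+1}=c_{i,t}-y_{i,t}+\bar y_t$.

Let $\bar g_{i,t}:=\frac1Q\sum_\ell g_{i,t}^\ell$ and $\bar g_t:=\frac1n\sum_i\bar g_{i,t}$. Since $y_{i,t}=\bar g_{i,t}+v_t+c_{i,t}$ and the corrections always sum to zero,
\begin{equation}\label{eq:server}
z_{t+1}=z_t-\teta(\bar g_t+v_t),\qquad c_{i,t+1}=\bar g_t-\bar g_{i,t}.
\end{equation}

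\subsection{Comparison with Averaging Methods}

Let $\beta:=\teta/\gamma\in(0,1]$, and define
\begin{equation}\label{eq:u}
u_0:=x_0,\qquad u_{t+1}:=(1-\beta)u_t+\beta x_t,\qquad d_t:=\gamma^{-1}(u_t-z_t).
\end{equation}
Every $u_t$ lies in the convex set $\dom$. The server update reads $z_{t+1}=(1-\beta)z_t+\beta x_t-\teta\bar g_t$. When we subtract it from the update of $u_t$, the proximal point $x_t$ cancels:
\begin{equation}\label{eq:d}
d_{t+1}=(1-\beta)d_t+\beta\bar g_t.
\end{equation}
Thus $d_t$ is a moving average of stochastic gradients, and $x_t=\prox(u_t-\gamma d_t)$. These recursions have the form of the averaged stochastic approximation method of \citet{ghadimi2020}. That method samples gradients at $u_{t+1}$, whereas FedNMap samples them near $x_t$.

\section{Convergence Results}

The results are stated in terms of
\[
\Delta_\psi:=\psi(x_0)-\psi^*,\qquad \alpha:=\frac{\eta_aQL}{1-\gamma\rho},\qquad
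H_0^2:=\frac1n\sumn\norm{\nabla f_i(x_0)-\nabla f(x_0)}^2.
\]
Theorem~\ref{thm:ncvx} treats general nonconvex losses.

\begin{theorem}\label{thm:ncvx}
Let Assumptions~\ref{as:noise}--\ref{as:phi} hold, and suppose that
\begin{equation}\label{eq:steps}
\gamma\le\frac1{5(L+\rho)},\qquad \teta\le\gamma,\qquad \alpha\le\frac1{25}.
\end{equation}
Then, for every $T\ge1$,
\begin{equation}\label{eq:ncvx}
\frac1T\sum_{t=0}^{T-1}\E\norm{F_t}^2\le
\frac{6\Delta_\psi+3\gamma\norm{F_0}^2}{\teta T}+\frac{6\teta\sigma^2}{\gamma nQ}
+\frac{312\alpha^2\sigma^2}{Q}+\frac{120\alpha^2H_0^2}{T}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ncvx}.
\end{proof}

Corollary~\ref{cor:source} recovers the two parts of the main theorem of \citet{huang2026}.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{as:noise}--\ref{as:phi} hold.

\textup{(a)} Let $m\ge1$ and $\mathcal C_0:=\frac{3-4\gamma\rho}{2(3-4\gamma\rho+4\gamma^2L^2)}$. If
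\begin{equation}\label{eq:oldsteps}
\gamma\le\frac1{5(L+\rho)},\qquad
\teta\le\frac{1-\gamma\rho}{100m\sqrt{L^2+1/\gamma^2}},\qquad
\eta_a\le\frac{1-\gamma\rho}{100Q\sqrt{m(L^2+1/\gamma^2)}},
\end{equation}
then
\begin{equation}\label{eq:old}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\norm{F_t}^2&\le\frac{27\Delta_\psi}{\teta T}+\frac{27\gamma\mathcal C_0\norm{F_0}^2}{2\teta T}
+\frac{330\sigma^2}{mnQ}+\frac{110000\eta_a^2QL^2\sigma^2}{(1-\gamma\rho)^2}\\
&\quad+\frac{2L^2\norm{x_0-z_0}^2}{(1-\gamma\rho)^2T}+\frac{2}{n(1-\gamma\rho)^2T}\sumn\norm{\nabla f_i(x_0)}^2.
\end{aligned}
\end{equation}

\textup{(b)} Let $\Delta_\psi>0$ and $M:=\sqrt{\sigma^2T/[(L+\rho)\Delta_\psi nQ]}\ge1$. If
\begin{equation}\label{eq:tuning}
\gamma=\frac1{5(L+\rho)},\qquad \teta=\frac1{320(L+\rho)M},\qquad
\eta_a=\frac1{Q(L+\rho)(380\sqrt M+240\sqrt n\,M)},
\end{equation}
then, with $\kappa_0:=1+\gamma\norm{F_0}^2/(2\Delta_\psi)$,
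\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\norm{F_t}^2\le1921\,\kappa_0\sqrt{\frac{(L+\rho)\Delta_\psi\sigma^2}{nQT}}
+\frac{(L+\rho)\Delta_\psi}{T}+\frac1{nT}\sumn\norm{\nabla f_i(x_0)}^2.
\end{equation}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:source}.
\end{proof}

\begin{remark}
The parameters \eqref{eq:tuning} are exactly those of \citet{huang2026}, written in terms of $M$. The condition $M\ge1$ is implicit there, because \eqref{eq:oldsteps} forces $64M\ge100$. For small $\varepsilon$, the right-hand side of \eqref{eq:rate} falls below $\varepsilon^2$ after $\mathcal O(\kappa_0(L+\rho)\Delta_\psi\sigma^2/(nQ\varepsilon^4))$ rounds. This is linear speedup in both $n$ and $Q$.
\end{remark}

\begin{remark}
The initialization factor $\kappa_0$ does not depend on $n$, $Q$, or $T$. It also arises from the second term of \eqref{eq:old}, and \citet{huang2026} leave it inside the $\mathcal O(\cdot)$ notation. It cannot be replaced by an absolute constant, even if their additional term $L^2\norm{x_0-z_0}^2/T$ is kept.

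To see this, take $p=n=Q=L=\sigma=1$, $\rho=0$, and $f(x)=(x-1)^2/2$ with exact gradients. Let $\varphi$ be the indicator of $[0,\infty)$ and $z_0=-N$. Then \eqref{eq:tuning} gives $\beta=1/(64\sqrt{2T})$. If $N$ is large enough given $T$, then $x_t=0$ and $F_t=-(1-\beta)^t(1+5N)$ for all $t<T$. For large $T$, the left-hand side of \eqref{eq:rate} is thus of order $N^2/\sqrt T$. A bound without $\kappa_0$ would be of order $1/\sqrt T+N^2/T$.
\end{remark}

Theorem~\ref{thm:PL} bounds the last iterate under the PL condition.

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:noise}--\ref{as:PL} and \eqref{eq:steps} hold, and let $\gamma\mu\le1/5$. Then, with $\cV_0=\Delta_\psi+\frac\gamma2\norm{F_0}^2+20\teta\alpha^2H_0^2$,
\begin{equation}\label{eq:PL}
\E\psi(x_T)-\psi^*\le e^{-\teta\mu T/4}\,\cV_0+\frac{4\teta\sigma^2}{\mu\gamma nQ}+\frac{208\alpha^2\sigma^2}{\mu Q}.
\end{equation}
\end{theorem}

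\begin{proof}
See Appendix~\ref{app:PL}.
\end{proof}

\begin{remark}
For $\teta\le\gamma/m$, inequality \eqref{eq:PL} has the form of the PL bound of \citet{huang2026}. It has a faster exponent and smaller noise terms, with $\cV_0$ in place of their initial constant. Their PL statement does not list the condition $\teta\le\gamma/m$, but the descent lemma behind it assumes a stronger one.

To obtain a rate, let $K:=L+\rho+\mu$, $\gamma=1/(5K)$, $\teta=8\log(nQT)/(\mu T)$, and $\eta_a=\log(nQT)/(120QKT)$. Once $T\ge2$ is large enough that $\teta\le\gamma$, we get, up to logarithmic factors,
\[
\E\psi(x_T)-\psi^*=\tilde{\mathcal O}\Big(\frac{K\sigma^2}{\mu^2nQT}+\frac{L^2\sigma^2}{\mu K^2QT^2}+\frac{\cV_0}{(nQT)^2}\Big).
\]
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section, Assumptions~\ref{as:noise}--\ref{as:phi} and \eqref{eq:steps} are in force. Replacing $x$ by $u_t$ in \eqref{eq:oldH} and taking $c=1/2$ gives our merit function $\Phi_t$. We measure progress by its gap $\Gamma_t$ above the current objective value:
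\[
\Phi_t:=\psi(u_t)+\frac\gamma2\norm{e_t}^2,\qquad e_t:=\nabla f(u_t)-d_t,\qquad \Gamma_t:=\Phi_t-\psi(x_t).
\]
Note that $e_0=F_0$. Lemma~\ref{lem:gap} is deterministic. It shows that the gap is nonnegative and dominates the normal map.

\begin{lemma}\label{lem:gap}
For all $t\ge0$, we have $\norm{u_t-x_t}^2\le\frac52\gamma\Gamma_t$ and $\gamma\norm{F_t}^2\le\frac{21}{10}\Gamma_t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The local steps enter through the gradient drift $B_t$ and the correction error $H_t$:
\[
B_t:=\max_{0\le\ell<Q}\rms{\nabla f_i(x_{i,t}^\ell)-\nabla f_i(x_t)},\qquad
H_t:=\rms{c_{i,t}+\nabla f_i(x_t)-\nabla f(x_t)}.
\]
For $t=0$, this agrees with the earlier definition of $H_0$. Lemma~\ref{lem:descent} states that each round lowers $\Phi_t$ by a fixed fraction of the gap, up to drift and second-order noise.

\begin{lemma}\label{lem:descent}
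For all $t\ge0$,
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac\beta2\E\Gamma_t+3\teta B_t^2+\frac{\teta^2\sigma^2}{\gamma nQ}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

Lemma~\ref{lem:drift} bounds the drift by the correction error, which contracts.

\begin{lemma}\label{lem:drift}
For all $t\ge0$,
\[
B_t^2\le4\alpha^2\Big(\E\norm{F_t}^2+\frac{\sigma^2}{Q}+H_t^2\Big),\qquad
H_{t+1}^2\le\E\norm{F_t}^2+\frac{2\sigma^2}{Q}+\frac14H_t^2.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

We combine the three lemmas in the Lyapunov function
\[
\cV_t:=\E\Phi_t-\psi^*+20\teta\alpha^2H_t^2\ \ge0.
\]
Lemma~\ref{lem:drift} gives
\[
3B_t^2+20\alpha^2(H_{t+1}^2-H_t^2)\le\alpha^2\big(32\,\E\norm{F_t}^2+52\sigma^2/Q-3H_t^2\big).
\]
By Lemma~\ref{lem:gap}, $32\teta\alpha^2\norm{F_t}^2\le\frac{32}{625}\cdot\frac{21}{10}\beta\Gamma_t\le\frac\beta8\Gamma_t$. Adding $\teta$ times the last display to Lemma~\ref{lem:descent} therefore yields the one-round inequality
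\begin{equation}\label{eq:key}
\cV_{t+1}\le\cV_t-\frac{3\beta}8\E\Gamma_t-3\teta\alpha^2H_t^2+\teta\nu,\qquad
\nu:=\frac{\teta\sigma^2}{\gamma nQ}+\frac{52\alpha^2\sigma^2}{Q}.
\end{equation}
Summing \eqref{eq:key} gives Theorem~\ref{thm:ncvx}, and iterating it gives Theorem~\ref{thm:PL}.

\section{Conclusion}

In suitable variables, the server update of FedNMap consists of two moving averages, one of models and one of gradients. A Lyapunov function written in these variables satisfies a descent inequality in every round. This proves the linear speedup theorem of \citet{huang2026} without time windows, under the same assumptions and with larger admissible stepsizes.

\appendix

\section{Proofs of Preliminary Results}

We record two standard facts. Since $\gamma\rho<1$, the function minimized by $x=\prox(z)$ is $(\gamma^{-1}-\rho)$-strongly convex. Its quadratic growth at $x$ rearranges to
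\begin{equation}\label{eq:subgrad}
\varphi(x)\le\varphi(y)+\gamma^{-1}\inpro{z-x,x-y}+\frac\rho2\norm{x-y}^2\qquad\text{for all }y.
\end{equation}
Take $y=x':=\prox(z')$ and add the inequality with the roles of $z$ and $z'$ exchanged. This gives $(1-\gamma\rho)\norm{x-x'}^2\le\inpro{z-z',x-x'}$, and hence
\begin{equation}\label{eq:lip}
\norm{\nabla f_i(x)-\nabla f_i(x')}\le\frac{L}{1-\gamma\rho}\norm{z-z'},\qquad\text{where }\ \frac{L}{1-\gamma\rho}\le\frac1{5\gamma}\ \text{ by \eqref{eq:steps}}.
\end{equation}

Next, by Assumption~\ref{as:noise}, the errors $\delta_{i,t}^\ell:=g_{i,t}^\ell-\nabla f_i(x_{i,t}^\ell)$ have second moments at most $\sigma^2$. They are orthogonal in mean square to each other and to every square-integrable vector determined before round $t$. All iterates are square integrable, being Lipschitz functions of finitely many such errors.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

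Put $G:=\gamma^{-1}(u_t-x_t)$ and $a:=\nabla f(u_t)+v_t$, so that $e_t=a-G$. Smoothness gives
\[
f(x_t)\le f(u_t)+\inpro{\nabla f(u_t),x_t-u_t}+\frac L2\norm{x_t-u_t}^2.
\]
Adding \eqref{eq:subgrad} with $z=z_t$ and $y=u_t$, and using $\gamma(L+\rho)\le1/5$, we obtain $\psi(x_t)\le\psi(u_t)-\gamma\inpro{a,G}+\frac\gamma{10}\norm{G}^2$. Therefore
\[
\frac{\Gamma_t}{\gamma}\ge\inpro{a,G}-\frac1{10}\norm{G}^2+\frac12\norm{a-G}^2=\frac12\norm{a}^2+\frac25\norm{G}^2,
\]
which proves the first claim. Since $\norm{F_t-a}\le L\norm{x_t-u_t}\le\norm{G}/5$, the Cauchy--Schwarz inequality gives the second:
\[
\norm{F_t}^2\le\Big(\norm{a}+\frac15\norm{G}\Big)^2\le\Big(2+\frac1{10}\Big)\Big(\frac12\norm{a}^2+\frac25\norm{G}^2\Big).
\]

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\textit{Step I: The objective.} The function $\psi+\frac{L+\rho}2\norm{\cdot}^2$ is convex, so \eqref{eq:u} implies
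\begin{equation}\label{eq:obj}
\psi(u_{t+1})\le(1-\beta)\psi(u_t)+\beta\psi(x_t)+\frac\beta{10\gamma}\norm{u_t-x_t}^2.
\end{equation}
As $\psi(u_t)$ and $\psi(x_t)$ lie in $[\psi^*,\Phi_t]$, this also shows by induction that all expectations below are finite.

\textit{Step II: The estimation error.} Write $\bar g_t=\nabla f(x_t)+b+\delta$, where
\[
b:=\frac1{nQ}\sum_{i,\ell}\big[\nabla f_i(x_{i,t}^\ell)-\nabla f_i(x_t)\big],\qquad \delta:=\frac1{nQ}\sum_{i,\ell}\delta_{i,t}^\ell.
\]
Then $\E\norm{b}^2\le B_t^2$ and $\E\norm{\delta}^2\le\sigma^2/(nQ)$. By \eqref{eq:d},
\[
e_{t+1}=(1-\beta)e_t+\beta(r-b)-\beta\delta,\qquad
r:=\frac{\nabla f(u_{t+1})-\nabla f(u_t)}{\beta}+\nabla f(u_t)-\nabla f(x_t),
\]
and $\norm{r}\le2L\norm{u_t-x_t}\le\frac2{5\gamma}\norm{u_t-x_t}$. The vectors $e_t$ and $r$ are determined before round $t$, so only $b$ can be correlated with $\delta$. Expanding the square and using the convexity of $\norm{\cdot}^2$, we get
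\begin{align*}
\E\norm{e_{t+1}}^2&=\E\norm{(1-\beta)e_t+\beta(r-b)}^2+2\beta^2\E\inpro{b,\delta}+\beta^2\E\norm{\delta}^2\\
&\le(1-\beta)\E\norm{e_t}^2+\beta\,\E\norm{r-b}^2+\beta^2\E\norm{b}^2+2\beta^2\E\norm{\delta}^2.
\end{align*}
With $\norm{r-b}^2\le\frac54\norm{r}^2+5\norm{b}^2$ and $\beta\le1$, this becomes
\begin{equation}\label{eq:err}
\frac\gamma2\E\norm{e_{t+1}}^2\le(1-\beta)\frac\gamma2\E\norm{e_t}^2+\frac\beta{10\gamma}\E\norm{u_t-x_t}^2+3\teta B_t^2+\frac{\teta^2\sigma^2}{\gamma nQ}.
\end{equation}

Now add \eqref{eq:err} to the expectation of \eqref{eq:obj}. The leading terms sum to the expectation of $(1-\beta)\Phi_t+\beta\psi(x_t)=\Phi_t-\beta\Gamma_t$. By Lemma~\ref{lem:gap}, the two terms in $\norm{u_t-x_t}^2$ sum to at most $\frac\beta2\E\Gamma_t$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Put $A:=\rms{F_t}$, $s:=\sigma/\sqrt Q$, and $h_{i,t}:=c_{i,t}+\nabla f_i(x_t)-\nabla f(x_t)$. Splitting each summand below into drift and noise, and using the orthogonality of the noise, gives
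\begin{equation}\label{eq:partial}
\Big\Vert\frac1Q\sum_{k<\ell}\big[g_{i,t}^k-\nabla f_i(x_t)\big]\Big\Vert_{\mathrm{rms}}\le\frac{\ell B_t+\sqrt\ell\,\sigma}{Q}\le B_t+s,\qquad0\le\ell\le Q.
\end{equation}

\textit{Step I: The drift.} By \eqref{eq:local},
\[
z_t-z_{i,t}^\ell=\eta_a\ell\,(F_t+h_{i,t})+\eta_a\sum_{k<\ell}\big[g_{i,t}^k-\nabla f_i(x_t)\big].
\]
Hence \eqref{eq:lip} and \eqref{eq:partial} give $B_t\le\alpha(A+H_t+B_t+s)$. Since $\alpha\le1/25$,
\begin{equation}\label{eq:B}
B_t\le\frac{25}{24}\alpha\,(A+s+H_t)\le\frac1{24}(A+s+H_t).
\end{equation}
Squaring the first inequality proves the first claim, because $3(25/24)^2\le4$.

\textit{Step II: The correction error.} By \eqref{eq:server}, $h_{i,t+1}$ is obtained by centering
\[
\big[\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big]-\big[\bar g_{i,t}-\nabla f_i(x_t)\big]
\]
over the clients. Moreover, $z_t-z_{t+1}=\teta\,[F_t+\bar g_t-\nabla f(x_t)]$, so \eqref{eq:partial} with $\ell=Q$ gives $\rms{z_{t+1}-z_t}\le\gamma(A+B_t+s)$. Applying \eqref{eq:lip}, \eqref{eq:partial}, and then \eqref{eq:B}, we find
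\[
H_{t+1}\le\frac15(A+B_t+s)+B_t+s\le\frac14A+\frac54s+\frac1{20}H_t.
\]
By Cauchy--Schwarz, $H_{t+1}^2\le(\frac1{16}+\frac{25}{32}+\frac1{100})(A^2+2s^2+\frac14H_t^2)$. The first factor is less than one, which proves the second claim.

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:ncvx}}\label{app:ncvx}

Lemma~\ref{lem:gap} gives $\frac{3\beta}8\Gamma_t\ge\frac{\teta}6\norm{F_t}^2$. Summing \eqref{eq:key} over $t<T$ and using $\cV_T\ge0$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{F_t}^2\le\frac{6\cV_0}{\teta T}+6\nu.
\]
This is \eqref{eq:ncvx}, since $\cV_0=\Delta_\psi+\frac\gamma2\norm{F_0}^2+20\teta\alpha^2H_0^2$.

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:source}

Whenever $\alpha\le1/25$, the last term of \eqref{eq:ncvx} is at most $\frac1{nT}\sum_i\norm{\nabla f_i(x_0)}^2$.

(a) Condition \eqref{eq:oldsteps} gives $\teta/\gamma\le1/(100m)$ and $\alpha\le1/100$, so Theorem~\ref{thm:ncvx} applies. From $3-4\gamma\rho\ge11/5$ and $4\gamma^2L^2\le4/25$, we get $27\mathcal C_0/2\ge3$. Also, $\alpha^2/Q=\eta_a^2QL^2/(1-\gamma\rho)^2$. Thus each term of \eqref{eq:ncvx} is at most its counterpart in \eqref{eq:old}.

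(b) Here $\teta/\gamma=1/(64M)$. By \eqref{eq:lip}, $\alpha\le\eta_aQ(L+\rho)\le1/(240\sqrt n\,M)$, so Theorem~\ref{thm:ncvx} applies again. Let
\[
R:=\sqrt{\frac{(L+\rho)\Delta_\psi\sigma^2}{nQT}}=\frac{(L+\rho)\Delta_\psi M}{T}=\frac{\sigma^2}{nQM}.
\]
The first two terms of \eqref{eq:ncvx} equal $1920\kappa_0R$ and $3R/32$. The third is at most $\sigma^2/(nQM^2)=(L+\rho)\Delta_\psi/T$. This proves \eqref{eq:rate}.

\subsection{Proof of Theorem~\ref{thm:PL}}\label{app:PL}

Since $F_t\in\partial\psi(x_t)$, Assumption~\ref{as:PL} and Lemma~\ref{lem:gap} give
\[
\Phi_t-\psi^*\le\Gamma_t+\frac{\norm{F_t}^2}{2\mu}\le\Big(\gamma\mu+\frac{21}{20}\Big)\frac{\Gamma_t}{\gamma\mu}\le\frac{5\Gamma_t}{4\gamma\mu}.
\]
Hence $\frac{3\beta}8\Gamma_t\ge\frac{\teta\mu}4(\Phi_t-\psi^*)$. Also $3\ge20\cdot\frac{\teta\mu}4$, because $\teta\mu\le1/5$. Inequality \eqref{eq:key} therefore implies
\[
\cV_{t+1}\le\Big(1-\frac{\teta\mu}4\Big)\cV_t+\teta\nu,\qquad\text{and so}\qquad
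\cV_T\le e^{-\teta\mu T/4}\,\cV_0+\frac{4\nu}\mu.
\]
Finally, $\Gamma_T\ge0$ gives $\E\psi(x_T)-\psi^*\le\cV_T$, which proves \eqref{eq:PL}.

\end{document}
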